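\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ew}{\operatorname{E}}
\newcommand{\Jc}{\mathbf{I}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{\bf Exact Inadmissibility of Linear Rank Tests Over the\\
Monotone Likelihood Ratio Cone in Large Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In the problems of symmetry, two samples, and independence, with continuous
distributions, we consider one-sided linear rank tests whose scores are
nondecreasing and converge in $L_2$ to a nonconstant function. The levels stay
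away from $0$ and~$1$, and for two samples the sampling fraction converges
in~$(0,1)$. At every sufficiently large sample size, we construct a randomized
permutation test of exactly the same size whose power is at least as large
against \emph{every} alternative with monotone likelihood ratio (for
independence, with a totally positive density of order two). The power is
strictly larger if the likelihood ratio is positive, finite, and nonconstant.
Thus the Wilcoxon, normal scores, Savage, and Spearman tests are eventually
inadmissible against these nonparametric alternatives. The nonrandomized sign
test is admissible, so constant scores must be excluded. The sample sizes
needed by the proof are very large, and the gains very small.

\noindent{\sl MSC classification\/}: 62G10, 62C15.
\end{abstract}

\section{Introduction}

Given $n$ independent observations, the hypotheses of symmetry, of equality of
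two distributions, and of independence are commonly tested against one-sided
alternatives by a linear rank statistic. Two kinds of optimality support this
practice. At fixed~$n$, suitable linear rank tests are locally most powerful
among rank tests; see Hoeffding~(1951), Lehmann~(1953), and H\'ajek and
\v{S}id\'ak~(1967). Among all tests, they are optimal asymptotically.

Rieder~(2014; Subsection~2.6) gives the second kind of result in terms of
tangent cones. A convex cone ${\cal G}_0\subset L_2(0,1)$ generates, at each
continuous symmetric law~$P$, the tangents
\begin{equation}\label{e.tangent}
  g_{P,q}(x)=\sign(x)\,q\bigl(2P(|x|)-1\bigr),\qquad q\in{\cal G}_0 .
\end{equation}
The signed rank test whose score function is obtained by projection on the
closure of~${\cal G}_0$ attains his asymptotic power bound, at all $P$
simultaneously. By his Proposition~2.7, every other optimal test differs from
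it by a remainder that tends to zero in probability. We ask whether such a
remainder can be chosen to raise the exact power at all $P$ and over the whole
cone, at no cost in level.

We answer this for the cone of all nonnegative nondecreasing~$q$, which leads
to alternatives with monotone likelihood ratio. For two samples, the
corresponding class contains the upward shifts of every log-concave density,
the continuous one-parameter natural exponential families, proportional
hazards, proportional odds, and all increasing transformations of these. For
independence, it is the class of totally positive densities of order two.

The classical criteria give no reason to doubt admissibility here.
Savage~(1956, 1959) showed that, under monotone likelihood ratio, a rank order
becomes more probable when an observation of the larger population is moved
upwards. This yields a necessary condition for admissibility, which
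nondecreasing scores respect. The complete classes of Matthes and
Truax~(1967) and Eaton~(1970) for exponential families ask for convex and
monotone acceptance regions, and a linear rank test has these, given the order
statistics. The nonrandomized Wilcoxon test, being the unique locally most
powerful rank test in one direction of the cone, cannot be improved by any
rank test. Asymptotic admissibility, as proved for logrank type tests by
Ditzhaus and Friedrich~(2018), does not take the remainder into account.

Nevertheless, these tests are inadmissible. Suppose that the scores are
nondecreasing and converge in $L_2$ to a nonconstant function, and that levels
and sampling fractions do not degenerate. Theorem~\ref{t.main} then provides,
for every sufficiently large~$n$, one test which has the same exact size and
is at least as powerful against the entire class. It is strictly more powerful
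at every member whose likelihood ratio is positive, finite, and nonconstant.
No smoothness of the scores or the alternatives is assumed, and the
alternatives need not be local. The conclusion passes to every submodel
containing one such member. In the symmetry problem, even the slope of the
power function is raised, at every~$P$ and for every bounded nonconstant $q$
in the cone (Corollary~\ref{c.cone}). We know of no earlier inadmissibility
result for the nonrandomized one-sided Wilcoxon test against this class of
continuous alternatives.

The source of the gain is the waiting time paradox. A spacing known to contain
a fixed point of the line tends to be longer than its neighbours, and ranks do
not record this. We cut the line at fixed points and look at the event that
many consecutive intervals hold four observations each. There the labels can
be rearranged at random so that the rank statistic goes down on average while
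the likelihood goes up (Proposition~\ref{p.mean}). To modify a test, the
statistic must go down with certainty, and the likelihood must go up under
arbitrarily distant alternatives too. This is achieved in
Theorem~\ref{t.exchange}. Three inequalities for a single interval are proved
in the appendix.

The result is one of principle. We have not computed the sample size from
which it applies, and we do not propose the new test for use. Nothing is
claimed about the larger class of stochastically ordered alternatives, which
is the setting of Lehmann's question on the admissibility of the Wilcoxon test.

\paragraph{Notation}
A word is a finite string of zeros and ones, and exponents denote repetition,
as in $1^20^3=11000$. A rearrangement of a word has the same length and the
same number of ones. We write $\Jc$ for indicators, $\Vert\cdot\Vert$ for the
norm of $L_2(0,1)$, and $U_{i:l}$ for the $i$th of $l$ uniform order statistics.

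\section{Exchanges of Rank Orders}

\subsection{Definition of Exchanges}

Let $F_0$, $F_1$ be finite measures on $\R$ without atoms. We write
$F_0\preceq F_1$ if they have densities $f_0,f_1$, relative to some measure,
such that
\begin{equation}
  f_0(z)f_1(z')\ge f_0(z')f_1(z)\qquad\text{for } z<z' .
\end{equation}
For an interval $I$ and a word $v=v_1\cdots v_r$ put
\begin{equation}
  \Lambda_I(v)=\int_{I^r}\Jc(z_1<\dots<z_r)\,F_{v_1}(dz_1)\cdots F_{v_r}(dz_r).
\end{equation}
Now let a word $a$ be indexed by an interval $J$ of integers, and let $J$ be
divided into consecutive nonempty blocks $J_1,\dots,J_N$. We call these the
\emph{cells} and separate them by bars. Given cut points $\xi_0<\dots<\xi_N$,
put $I_j=(\xi_{j-1},\xi_j]$ and
\begin{equation}\label{e.product}
  \Lambda(a)=\prod_{j=1}^N\Lambda_{I_j}\bigl((a_i)_{i\in J_j}\bigr).
\end{equation}
The measures and cut points are called \emph{regular} if $F_0(I_j)>0$ for
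all~$j$, and $dF_1=e^{\eta}\,dF_0$ on $[\xi_0,\xi_N]$ with a nondecreasing
function $\eta\colon[\xi_0,\xi_N]\to\R$. The number
$\eta(\xi_j)-\eta(\xi_{j-1})$ is then the \emph{rise} of the $j$th cell.

\begin{Def}
An \emph{exchange} consists of a word~$a$, a division into cells with one cell
marked, and a random rearrangement $a'$ of~$a$, such that
\begin{equation}\label{e.exchange}
  \Ew\Lambda(a')\ge e^{\theta/3}\,\Lambda(a)
\end{equation}
for all regular measures and cut points. Here $\theta$ is the rise of the
marked cell. The law of $a'$ depends neither on the measures nor on the cut
points.
\end{Def}

Every exchange satisfies
\begin{equation}\label{e.weak}
  \Ew\Lambda(a')\ge\Lambda(a)\qquad
  \text{for all $F_0\preceq F_1$ and all cut points.}
\end{equation}
Indeed, both sides vanish if some $I_j$ is a null set of $F_0+F_1$. Otherwise
the pair $F_0+\varepsilon F_1$, $F_1+\varepsilon F_0$ is regular for
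$0<\varepsilon<1$, and we may let $\varepsilon\downarrow0$.

In the regular case, two facts follow directly from the monotonicity of~$\eta$.
\begin{itemize}
\item[(i)] Interchanging $j$ ones with $j$ zeros inside a cell of rise $\theta$
multiplies $\Lambda$ by a factor between $e^{-j\theta}$ and $e^{j\theta}$.
\item[(ii)] If a one-letter cell containing $1$ and a later one-letter cell
containing $0$ interchange their letters, then $\Lambda$ is multiplied by at
least $e^{\Theta}$, where $\Theta$ is the total rise of the cells between them.
\end{itemize}

\subsection{Lowering the Rank Sum on Average}

\begin{Prop}\label{p.mean}
There exist an integer~$K$, constants $c,\gamma>0$, a word $b$ of length
$\ell=2K+48$ divided into cells, and a random rearrangement $b'$ that moves at
most $K$ ones, with the following properties.
\begin{itemize}
\item[\rm(a)] $\Ew\sum_{i=1}^{\ell} i\,(b_i'-b_i)=-\gamma$.
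\item[\rm(b)] For all regular measures and cut points, there are a number
$\Theta\ge0$ and a positive function $R$ of $b'$ such that
\begin{equation}\label{e.R}
  R\le\Lambda(b')/\Lambda(b),\qquad R\le e^{K\Theta},\qquad
  \Ew R\ge e^{c\Theta}.
\end{equation}
\end{itemize}
\end{Prop}

\begin{proof}
Let $C_0\ge35$ be the constant of Lemma~\ref{l.four}, and fix an integer
$K\ge60\,C_0^2$. Take
\[
  b=\underbrace{1|\cdots|1}_{K}\,|\,
    \underbrace{0101|\cdots|0101}_{12\text{ cells}}\,|\,
    \underbrace{0|\cdots|0}_{K}.
\]
The word $b'$ results from exactly one of the following moves, chosen with
probability proportional to its weight. Each of the first three is available
in each of the twelve middle cells.
\begin{center}
\begin{tabular}{lcc}
move & weight & change of $\sum_i i\,b_i$\\ \hline
$0101\to1001$ & $15$ & $-1$\\
$0101\to0110$ & $15$ & $-1$\\
$0101\to0011$ & $5$ & $+1$\\
interchange letters $K$ and $K+49$ & $6.1$ & $+49$\\
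interchange the first $K$ and last $K$ letters & $1/(K(K+48))$ & $+K(K+48)$
\end{tabular}
\end{center}
The total weight $Z$ is less than $427$. The weighted changes add up to
$-300+298.9+1=-0.1$, which proves (a) with $\gamma=0.1/Z$.

Let $\theta_1,\dots,\theta_{12}$ be the rises of the middle cells, and $\Theta$
their sum. Put $R=\Lambda(b')/\Lambda(b)$ for moves of the first three kinds.
Put $R=e^{\Theta}$ and $R=e^{K\Theta}$, respectively, for the last two. The
first two inequalities in~\eqref{e.R} hold by (i) and~(ii). By
Lemma~\ref{l.four} and $\sum\theta_j^2\le\Theta^2$,
\begin{align*}
  Z\,(\Ew R-1)
  &\ge-6\Theta-C_0\Theta^2+6.1\,(e^{\Theta}-1)+\frac{e^{K\Theta}-1}{K(K+48)}\\
  &\ge\frac{e^{\Theta}-1}{20}
     +\Bigl(\frac{\Theta}{20}+\frac{K\Theta^3}{12}-C_0\Theta^2\Bigr),
\end{align*}
where we have used $K\ge48$. The last bracket is nonnegative, because
$\Theta/20+K\Theta^3/12\ge\sqrt{K/60}\;\Theta^2$. With $c=10^{-4}$ it follows
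that $\Ew R\ge1+c\,(e^{\Theta}-1)\ge e^{c\Theta}$.
\end{proof}

\subsection{Exchanges Across a Critical Value}

Let $(\sigma_i)_{i\in\Z}$ be real numbers such that
\begin{equation}\label{e.sigma}
  0\le\sigma_{i+1}-\sigma_i\le1\quad(i\in\Z),\qquad \sigma_1-\sigma_0=1 .
\end{equation}
They will arise as local limits of the scores. For a word indexed by $J$, put
$A(a)=\sum_{i\in J}\sigma_ia_i$.

\begin{Thm}\label{t.exchange}
Assume \eqref{e.sigma}, and let $C>0$. There exist an interval of integers
$J=\{j',\dots,j''\}$, an integer $0<\nu<|J|$, and a compact interval
${\cal T}\subset\R$ of length
\begin{equation}\label{e.length}
  |{\cal T}|\ge C\,(1+\sigma_{j''+1}-\sigma_{j'-1}),
\end{equation}
such that for each $t\in{\cal T}$ there is an exchange $(a,a')$ on~$J$, with
$\nu$ ones, satisfying
\begin{equation}
  A(a)\ge t+1,\qquad A(a')\le t-1\quad\text{with probability one.}
\end{equation}
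\end{Thm}

\begin{proof}
For $k\ge1$ let
\[
  V_k=\sum_{i=1}^k(\sigma_i-\sigma_{1-i})\ge k .
\]
This is the amount by which $A$ falls when $0^k1^k$, on the positions
$1-k,\dots,k$, is replaced by $1^k0^k$.

\medskip\noindent
(a) \emph{Bounded $\sigma$.} Let $\bar\sigma=\sup\sigma_i-\inf\sigma_i$, choose
$k\ge\bar\sigma+2+C(1+\bar\sigma)$, and take $L$ from Lemma~\ref{l.valley}. On
the positions $-L-k,\dots,L+k+1$ put
\[
  a=1\,|\,1^L0^k1^k0^L\,|\,0,\qquad a'=0\,|\,1^{L+k}0^{L+k}\,|\,1,
\]
and mark the middle cell. By (ii) and Lemma~\ref{l.valley},
$\Lambda(a')\ge e^{\theta}e^{-\theta/2}\Lambda(a)$. As
$A(a)-A(a')\ge k-\bar\sigma$, the interval ${\cal T}=[A(a')+1,A(a)-1]$ has the
required length.

\medskip\noindent
(b) \emph{Unbounded $\sigma$.} Reading words backwards and interchanging the
letters $0$ and $1$ turns exchanges into exchanges, as is seen by reflecting
the line and interchanging $F_0$ and~$F_1$. If $\sigma_i$ is replaced by
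$-\sigma_{1-i}$ at the same time, $A$ changes only by an additive constant. So
we may assume that $\sigma_i\to\infty$ as $i\to\infty$. Then $V_k/k\to\infty$.

We first construct an exchange such that, with probability one,
\begin{equation}\label{e.gap}
  A(a')\le A(a)-3 .
\end{equation}
The objects of Proposition~\ref{p.mean} stay fixed, and $O$-terms refer to
$k\to\infty$.

\smallskip\noindent\emph{The word.}
On the positions $-2k,\dots,2k+1$ place
\begin{equation}\label{e.first}
  1\,|\,1^k0^k1^k0^k\,|\,0 ,
\end{equation}
and mark its middle cell. Put $x_0=2k+1$. Let $M$ be the least integer such
that $D:=\sigma_{x_0+M\ell}-\sigma_{x_0}\ge V_k/(2K)$. Then
\begin{equation}\label{e.D}
  D=V_k/(2K)+O(1),\qquad D/k\to\infty .
\end{equation}
Write $T_j=\sum_{i>j}(b_i'-b_i)$ for $1\le j<\ell$. Then $|T_j|\le K$ and
$\sum_j\Ew T_j=-\gamma$. If $b$ occupies the positions $x+1,\dots,x+\ell$, its
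replacement by $b'$ changes $A$ by
\[
  W(x)=\sum_{j=1}^{\ell-1}T_j\,(\sigma_{x+j+1}-\sigma_{x+j}).
\]
By telescoping and \eqref{e.sigma},
\[
  \sum_{x=x_0}^{x_0+M\ell-1}\Ew W(x)
  =\sum_{j=1}^{\ell-1}\Ew T_j\,(\sigma_{x_0+M\ell+j}-\sigma_{x_0+j})
  =-\gamma D+O(1).
\]
Split this sum into residue classes modulo~$\ell$. For some
$x_1\in\{x_0,\dots,x_0+\ell-1\}$, and $x_m=x_1+(m-1)\ell$, we obtain
\begin{equation}\label{e.drift}
  \sum_{m=1}^M\Ew W(x_m)\le-\gamma D/\ell+O(1).
\end{equation}
Place a copy of $b$, with its cells, after each of $x_1,\dots,x_M$. Fill the
positions $x_0+1,\dots,x_1$, if any, with zeros in one-letter cells. Together
with \eqref{e.first}, this defines~$a$.

\smallskip\noindent\emph{The rearrangement.}
Replace the $M$ copies of $b$ by independent copies of~$b'$. Let $W_m$ be the
resulting changes of~$A$, let $W=\sum_mW_m$, and define the event
\[
  \Omega=\{W>-4k-4\}.
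\]
In all cases, interchange the first and the last letter of \eqref{e.first}.
On~$\Omega$, also replace the marked cell by $1^{2k}0^{2k}$. This defines~$a'$.

We have $|W_m|\le KD_m$, where $D_m=\sigma_{x_m+\ell}-\sigma_{x_m}\le\ell$ and
$\sum_mD_m\le D+\ell$. The interchange in \eqref{e.first} raises $A$ by at most
$4k+1$. So \eqref{e.gap} holds outside~$\Omega$. On $\Omega$,
\[
  A(a')-A(a)\le K(D+\ell)+4k+1-V_k=-V_k/2+O(k),
\]
and \eqref{e.gap} holds there too if $k$ is large.

Hoeffding's (1963) inequality for independent variables with $|W_m|\le KD_m$
states that
\[
  \Pr(W-\Ew W\ge u)\le\exp\Bigl(-\frac{u^2}{2K^2\sum_mD_m^2}\Bigr),\qquad u>0 .
\]
Here $\sum_m D_m^2\le\ell(D+\ell)$. By \eqref{e.D} and \eqref{e.drift}, the
event $\Omega$ implies $W-\Ew W\ge\gamma D/(2\ell)$ for large~$k$. Hence there
is a constant $c_1>0$, independent of~$k$, such that eventually
$\Pr(\Omega)\le e^{-2c_1D}$. Fix $k$ so large that this bound and \eqref{e.gap}
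hold, and also
\begin{equation}\label{e.k}
  e^{-c_1D}\le\frac1{2k},\qquad e^{cc_1D/K}\ge9k^216^k .
\end{equation}
This is possible by \eqref{e.D}. No measures have entered these choices.

\smallskip\noindent\emph{The likelihood.}
Consider any regular measures and cut points. Let $R_m$ and $\Theta_m$ belong
to the $m$th copy of $b$ as in \eqref{e.R}, and put $R=\prod_mR_m$,
$\Theta=\sum_m\Theta_m$. Then $R\le e^{K\Theta}$ and, by independence,
$\Ew R\ge e^{c\Theta}\ge1$. Let $\theta$ be the rise of the marked cell, and
$\rho$ the factor by which its replacement multiplies~$\Lambda$. From
\eqref{e.product} and (ii),
\begin{equation}\label{e.ratio}
  \frac{\Ew\Lambda(a')}{\Lambda(a)}\ge e^{\theta}\,(\Ew R)\,(1-p+p\rho),
  \qquad p=\frac{\Ew R\,\Jc(\Omega)}{\Ew R}.
\end{equation}

Suppose first that $K\Theta\le c_1D$. Then
$p\le e^{K\Theta}\Pr(\Omega)\le1/(2k)$. As $\rho\ge e^{-k\theta}$ by~(i),
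\[
  1-p+p\rho\ge\rho^{\,p}\ge e^{-\theta/2},
\]
so the bound \eqref{e.ratio} is at least $e^{\theta/2}$.

Suppose next that $K\Theta>c_1D$. Then $\Ew R\ge9k^216^k$ by \eqref{e.k}, while
Lemma~\ref{l.bounded} gives
\[
  1-p+p\rho\ge\min(1,\rho)\ge e^{-2\theta/3}\big/(9k^216^k).
\]
So the bound \eqref{e.ratio} is at least $e^{\theta/3}$. Thus $(a,a')$ is an
exchange.

\smallskip\noindent\emph{The interval ${\cal T}$.}
Let $x$ be the last position used so far. Append to both $a$ and $a'$ one more
cell, on the positions $x+1,\dots,x+2r$, which holds a fixed word with $r$
ones. This preserves \eqref{e.exchange} and \eqref{e.gap}. Let the appended
word pass from $1^r0^r$ to $0^r1^r$ by successive interchanges $10\to01$. Then
$A(a)$ increases in steps of at most~$1$ from some $A_-$ to some $A_+$. For
every integer $1\le h\le r$,
\[
  A_+-A_-=\sum_{i=1}^r(\sigma_{x+2r+1-i}-\sigma_{x+i})
  \ge h\,(\sigma_{x+2r}-\sigma_x-2h).
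\]
Fix $h>C$ and take $r$ large. As $\sigma_{x+2r}\to\infty$, the interval
${\cal T}=[A_--1,A_+-1]$ satisfies \eqref{e.length}. Given $t\in{\cal T}$,
choose the appended word so that $t+1\le A(a)\le t+2$. Then $A(a')\le t-1$
by~\eqref{e.gap}.
\end{proof}

\section{One-Sided Rank Tests}

\subsection{Definition of Hypotheses}

The three problems are treated together. In each, the data determine ordered
values $z_1<\dots<z_n$ and marks $y_1,\dots,y_n$.

\paragraph{(S) Symmetry}
The observations are i.i.d.\ with a continuous law~$Q$. The $z_i$ are their
ordered absolute values, and $y_i$ is $1$ or $0$ according as the corresponding
observation is positive or negative. Put $F_1(B)=Q(B)$ and $F_0(B)=Q(-B)$ for
$B\subset(0,\infty)$. The null hypothesis is $F_0=F_1$. The alternatives are the
remaining laws with $F_0\preceq F_1$.

\paragraph{(T) Two Samples}
There are independent samples of sizes $n-m_n$ and $m_n$ from continuous laws
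$F_0$ and~$F_1$, and $m_n/n$ converges to a point of $(0,1)$. The $z_i$ are the
pooled order statistics, and $y_i=1$ if $z_i$ comes from the second sample,
$y_i=0$ otherwise. The null hypothesis is $F_0=F_1$. The alternatives are the
remaining pairs with $F_0\preceq F_1$.

\paragraph{(I) Independence}
The observations are i.i.d.\ pairs from a law $Q$ with continuous marginals.
They are listed as $(x_i,z_i)$ in increasing order of the second coordinate.
If $\pi(i)$ is the rank of~$x_i$, then $y_i=\chi_n(\pi(i))$ with given
scores~$\chi_n$. The null hypothesis is independence. The alternatives are the
remaining laws that have a density~$f$, relative to the product of their
marginals, with
\begin{equation}\label{e.TP2}
  f(x,z)f(x',z')\ge f(x,z')f(x',z)\qquad\text{for } x<x',\ z<z' .
\end{equation}

\medskip
An alternative is called \emph{proper} in (S) and (T) if $F_0$ and $F_1$ are
mutually absolutely continuous and not proportional. It is called proper in
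(I) if $f>0$.

A rank test is a function of $y$ in (S) and (T), and of $\pi$ in~(I). The order
statistics are the $z_i$ and, in~(I), also the ordered~$x_i$. Under the null
hypothesis, $y$ or $\pi$, respectively, is uniformly distributed on its
possible values and independent of the order statistics.

We say that a test $\psi$ \emph{improves} a rank test $\tau$ of size $\alpha$ if
\begin{itemize}
\item[(a)] under every null distribution, $\psi$ has rejection probability
exactly $\alpha$, even conditionally on the order statistics;
\item[(b)] under every alternative, the power of $\psi$ is at least that
of~$\tau$;
\item[(c)] under every proper alternative, the power of $\psi$ is strictly
larger.
\end{itemize}

\subsection{A Criterion for Inadmissibility}

Let $(a,a')$ be an exchange, placed on a set $J\subset\{1,\dots,n\}$ of
consecutive positions. To each rearrangement $v$ of $a$ we attach an
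event~$\Pi(v)$.

In (S) and (T), fix the marks outside~$J$, in (T) compatibly with the sample
sizes. Let $\Pi(v)$ be the event that these marks occur and that $y=v$ on~$J$.

In (I), fix two sets $B_0<B_1$ of consecutive ranks, with as many elements as
$a$ has zeros and ones, respectively. Fix also a bijection from the positions
outside $J$ to the ranks outside $B_0\cup B_1$. Let $\Pi(v)$ be the event that
$\pi$ extends this bijection and that $\pi(i)\in B_{v_i}$ for $i\in J$.

\begin{Lem}\label{l.criterion}
Suppose a rank test $\tau$ equals $1$ on $\Pi(a)$, and $0$ on $\Pi(v)$ for every
$v$ with $\Pr(a'=v)>0$. Then some test improves~$\tau$.
\end{Lem}

\begin{proof}
Let $\xi$ run through all systems of rational cut points. Let $E_\xi$ be the
event that, for each~$j$, the $z_i$ lying in $I_j$ are exactly those with
$i\in J_j$. In~(I), let $\xi$ also include two disjoint intervals $X_0<X_1$ with
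rational endpoints, and let $E_\xi$ require in addition that the first
coordinates lying in $X_0$ and $X_1$ are exactly those with ranks in $B_0$
and~$B_1$, respectively. Choose weights $w_\xi>0$ with sum~$1$, and put
\begin{equation}\label{e.psi}
  \psi=\tau+\Bigl(\sum_\xi w_\xi\,\Jc(E_\xi)\Bigr)
  \Bigl(\sum_v\Pr(a'=v)\,\Jc(\Pi(v))-\Jc(\Pi(a))\Bigr).
\end{equation}
The events $\Pi(v)$ are disjoint, so $0\le\psi\le1$. Each $E_\xi$ is determined
by the order statistics, and all $\Pi(v)$ have the same null probability. This
proves~(a).

In (I), define $F_0=Q(X_0\times\cdot\,)$ and $F_1=Q(X_1\times\cdot\,)$.
Integration of \eqref{e.TP2} over $X_0\times X_1$ shows that $F_0\preceq F_1$.
In all three problems, the probability of $E_\xi\cap\Pi(v)$ has the form
$p_\xi\Lambda(v)$, where $p_\xi\ge0$ does not depend on~$v$. To see this,
specify which observations occupy the positions in~$J$; the number of ways is
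the same for all~$v$. These observations fall in the required order into the
required sets with probability $\Lambda(v)$. The others, independently, must
avoid the intervals of $\xi$ and take a prescribed arrangement relative to these
intervals and to each other. That condition does not involve~$v$. Hence the
power of $\psi$ exceeds that of $\tau$ by
\begin{equation}\label{e.gain}
  \sum_\xi w_\xi\,p_\xi\,\bigl(\Ew\Lambda(a')-\Lambda(a)\bigr).
\end{equation}
Every term is nonnegative by \eqref{e.weak}, which proves~(b).

Now let the alternative be proper. In~(I), we can choose $X_0,X_1$ so that all
five pieces into which they cut the line have positive marginal probability,
and so that $F_0,F_1$ are not proportional. Otherwise, by continuity of the
marginal, $Q((-\infty,x]\times\cdot\,)$ and $Q((x,\infty)\times\cdot\,)$ would be
proportional for every~$x$, and $Q$ would be a product. As $f>0$, the two
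measures are mutually absolutely continuous.

In all three problems, therefore, $\eta=\log dF_1/dF_0$ is not almost surely
constant. It has a finite nondecreasing version on the open interval spanned by
the support. Since $F_0$ has no atoms, we can choose rational cut points in this
interval such that every piece of the line has positive mass and the marked
cell has positive rise. For this $\xi$ we have $p_\xi\Lambda(a)>0$, and
\eqref{e.exchange} makes its term in \eqref{e.gain} positive. This proves~(c).
\end{proof}

\subsection{Inadmissibility of Linear Rank Tests}

We consider scores that satisfy
\begin{equation}\label{e.scores}
  \varrho_n(1)\le\dots\le\varrho_n(n),\qquad
  \varrho_n(\lceil nu\rceil)\to\varrho(u)\ \text{ in } L_2(0,1),\qquad
  \varrho\text{ not a.e.\ constant.}
\end{equation}
For example, every nondecreasing nonconstant $\varrho\in L_2(0,1)$ may be used
with $\varrho_n(i)=\Ew\varrho(U_{i:n})$. The one-sided linear rank test is
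\begin{equation}\label{e.test}
  \tau_n=\Jc(S_n>t_n)+\gamma_n\,\Jc(S_n=t_n),\qquad
  S_n=\sum_{i=1}^n\varrho_n(i)\,y_i ,
\end{equation}
with any constants $t_n\in\R$ and $\gamma_n\in[0,1]$.

\begin{Thm}\label{t.main}
In any of the problems {\rm(S)}, {\rm(T)}, {\rm(I)}, assume \eqref{e.scores}. In
{\rm(I)}, assume the same of $\chi_n$, with limit~$\chi$. Suppose the sizes of the
tests \eqref{e.test} are bounded away from $0$ and~$1$. Then, for every
sufficiently large~$n$, there is a test $\psi_n$ that improves~$\tau_n$.
\end{Thm}

\begin{proof}
We show that every subsequence has a further subsequence along which
Lemma~\ref{l.criterion} eventually applies. Then it applies for all large~$n$.

\smallskip\noindent\emph{A common form.}
In (T) put $\chi_n(i)=\Jc(i>n-m_n)$. In (S) do the same with
$m_n=\lfloor n/2\rfloor$; we shall only need patterns $y$ with this number of
ones. In all three problems we may then write $y_i=\chi_n(\pi(i))$ with a
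permutation~$\pi$, and $\chi_n$ satisfies \eqref{e.scores} with some
limit~$\chi$.

Take nondecreasing versions of $\varrho$ and~$\chi$. By monotonicity,
$\varrho_n(i_n)\to\varrho(u)$ whenever $i_n/n$ tends to a continuity point
$u\in(0,1)$, and $\varrho_n(i)$ stays bounded while $i/n$ stays away from $0$
and~$1$. The same holds for~$\chi_n$. Moreover,
$\max_i|\varrho_n(i)|=O(\sqrt n\,)$.

Under the null hypothesis, $S_n$ has mean $n\int\varrho\int\chi+o(n)$ and
variance $O(n)$. Chebyshev's inequality and the assumption on the sizes give
\begin{equation}\label{e.tn}
  t_n/n\to\int\varrho\int\chi .
\end{equation}
Two nonconstant nondecreasing functions of a uniform variable have positive
covariance. So we can fix $\delta>0$ small enough that
\begin{equation}\label{e.delta}
  \int_\delta^{1-\delta}\varrho(u)\chi(1-u)\,du+\varepsilon
  <\int\varrho\int\chi<
  \int_\delta^{1-\delta}\varrho(u)\chi(u)\,du-\varepsilon ,
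\end{equation}
where $\varepsilon=\Vert\chi\Vert\,
\Vert\varrho\,\Jc(\,\cdot\notin[\delta,1-\delta])\Vert$. Call an index $i$
central if $\delta n\le i\le(1-\delta)n$. Let $C_1>0$ bound the oscillation of
$\chi_n$ over the central indices, for all large~$n$. Fix continuity points
$u_0<u_1$ of $\chi$ in $(0,1)$ with $\Delta:=\chi(u_1)-\chi(u_0)>0$.

\smallskip\noindent\emph{The local scores.}
Put $d_n(i)=\varrho_n(i+1)-\varrho_n(i)$. Let $l_n$ maximize
$i^2(n-i)^2d_n(i)$ over $1\le i<n$, and write $d_n=d_n(l_n)$. Since $\varrho$ is
not constant, the maximum is at least a positive multiple of~$n^3$. As
$d_n=O(\sqrt n\,)$, both $l_n$ and $n-l_n$ tend to infinity. By maximality,
\begin{equation}\label{e.steps}
  d_n(i)\le\delta^{-4}d_n\qquad\text{for central } i ,
\end{equation}
and $\limsup_nd_n(l_n+i)/d_n\le1$ for each fixed $i\in\Z$. Along a further
subsequence, therefore, all the limits
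\[
  \sigma_i=\lim_n\bigl(\varrho_n(l_n+i)-\varrho_n(l_n)\bigr)\big/d_n
\]
exist, and they satisfy \eqref{e.sigma}. Take $J$, $\nu$, and ${\cal T}$ from
Theorem~\ref{t.exchange}, with $C=C_1\delta^{-4}/\Delta$.

We use the positions $l_n+J$. Let $B_0$ and $B_1$ consist of $|J|-\nu$ and $\nu$
consecutive ranks, starting at $\lceil nu_0\rceil$ and $\lceil nu_1\rceil$. On
these sets $\chi_n$ tends to $\chi(u_0)$ and $\chi(u_1)$. In (S) and (T) it
eventually equals $0$ and $1$ there, so that the two descriptions of $\Pi(v)$
give the same marks. On $\Pi(v)$ we have
\begin{equation}\label{e.local}
  S_n=S_n^\circ+d_n\Delta\,\bigl(A(v)+o(1)\bigr),
\end{equation}
uniformly in $v$ and $\pi$, where
\[
  S_n^\circ=\sum_{i\notin l_n+J}\varrho_n(i)\chi_n(\pi(i))
  +\varrho_n(l_n)\sum_{j\in B_0\cup B_1}\chi_n(j)
  +d_n\,\chi(u_0)\sum_{i\in J}\sigma_i .
\]
This quantity depends on $\pi$ only outside $l_n+J$. Its last two terms are
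$O(\sqrt n\,)$.

\smallskip\noindent\emph{The remaining ranks.}
We shall choose $\pi$ outside $l_n+J$ so that
\begin{equation}\label{e.t}
  t:=(t_n-S_n^\circ)\big/(d_n\Delta)\in{\cal T}.
\end{equation}
Take the central positions outside $l_n+J$, and the central ranks outside
$B_0\cup B_1$. Remove boundedly many of the largest elements from one of these
two sets, so that both have the same size. Match all other positions outside
$l_n+J$ with all other ranks outside $B_0\cup B_1$ in any fixed way. By the
Cauchy--Schwarz inequality, these other positions contribute at most
$n(\varepsilon+o(1))$ in absolute value to~$S_n^\circ$.

If the two central sets are matched in decreasing order, then $\pi(i)=n-i+O(1)$
there. By bounded convergence, their contribution to $S_n^\circ/n$ tends to the
first integral in \eqref{e.delta}. If they are matched in increasing order, it
tends to the last one. By \eqref{e.tn}, \eqref{e.delta}, and $d_n=O(\sqrt n\,)$,
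the value of $t$ tends to $+\infty$ for the first matching and to $-\infty$ for
the second.

Pass from one matching to the other by transpositions of neighbouring positions
in the central set. Two such positions are either consecutive, or the two
neighbours of the block $l_n+J$. By \eqref{e.steps} and \eqref{e.length}, each
transposition changes $t$ by at most
\[
  \frac{C_1}{\Delta}\max\bigl\{\delta^{-4},\,
  \sigma_{j''+1}-\sigma_{j'-1}+o(1)\bigr\}\le|{\cal T}|
\]
for large~$n$. So one of the intermediate matchings satisfies \eqref{e.t}.

For this $t$, take the exchange supplied by Theorem~\ref{t.exchange}. By
\eqref{e.local},
\[
  S_n-t_n=d_n\Delta\,\bigl(A(v)-t+o(1)\bigr)\qquad\text{on }\Pi(v).
\]
For large~$n$ this is positive if $v=a$, and negative if $\Pr(a'=v)>0$. Thus
Lemma~\ref{l.criterion} applies.
\end{proof}

\subsection{Invariant Tangent Cones}

We return to problem (S). Let ${\cal G}_0^\uparrow$ be the closed convex cone of
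nonnegative nondecreasing functions in $L_2(0,1)$. For a continuous symmetric
$P$ and a bounded nonzero $q\in{\cal G}_0^\uparrow$, the tangent
\eqref{e.tangent} defines the path
\begin{equation}\label{e.path}
  dP_{q,s}=(1+s\,g_{P,q})\,dP,\qquad 0\le s<1/\sup q .
\end{equation}
Over a convex cone ${\cal G}_0\subset{\cal G}_0^\uparrow$, the asymptotically
optimal tests of Rieder~(2014; Subsection~2.6) are nonrandomized tests
\eqref{e.test} with sizes tending to some $\alpha\in(0,1)$. Their limiting score
function, a projection on the closure of~${\cal G}_0$, lies in
${\cal G}_0^\uparrow$. Theorem~\ref{t.main} applies to them if this function is
not constant and the scores are taken nondecreasing.

\begin{Cor}\label{c.cone}
\mbox{}
\begin{itemize}
\item[\rm(a)] Under the assumptions of Theorem~\ref{t.main} in problem {\rm(S)},
the test $\psi_n$ can be chosen with the following property. For every $P$ and
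every bounded nonconstant $q\in{\cal G}_0^\uparrow$, its power along
\eqref{e.path} exceeds that of $\tau_n$ at all $s>0$, and has a strictly larger
derivative at $s=0$.
\item[\rm(b)] For every $n$, each nonrandomized one-sided sign test is admissible
against the alternatives of {\rm(S)}, and also against the alternatives
\eqref{e.path}.
\end{itemize}
\end{Cor}

\begin{proof}
(a) Under $P_{q,s}$, the function $\eta(z)$ equals $\log\{(1+sq)/(1-sq)\}$
evaluated at $2P(z)-1$. So the alternative is proper for $s>0$. Take the test
\eqref{e.psi}. Choose cut points, independent of~$s$, such that all pieces of
$(0,\infty)$ have positive mass and $q(2P(z)-1)$ increases by some $\beta>0$
across the marked cell. The rise of this cell is at least $2s\beta$. As
$s\downarrow0$, the probability $p_\xi\Lambda(a)$ has a positive limit. By
\eqref{e.exchange} and \eqref{e.gain}, the gain in power is thus at least a
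positive multiple of~$s$ for small~$s$. Both powers are polynomials in $s$ and
agree at $s=0$, so the assertion follows.

(b) For constant $q$ and $s>0$, the likelihood ratio $dP_{q,s}^n/dP^n$ is
strictly increasing in the number of positive observations. By the uniqueness
part of the Neyman--Pearson lemma, a test that has no larger size and no smaller
power than the sign test equals it $P^n$-almost everywhere. This holds for every
continuous symmetric~$P$. Each alternative is absolutely continuous relative to
its symmetrization, so the two power functions coincide.
\end{proof}

\begin{Rem}
In general the improvement cannot be a rank test. Let
$\varrho\in{\cal G}_0^\uparrow$ be bounded and
$\varrho_n(i)=\Ew\varrho(U_{i:n})$, as for the Wilcoxon signed rank test. Along
$P_{\varrho,s}$, the power of a rank test $\tau$ has derivative
$\Ew\bigl[\tau\,(2S_n-\sum_i\varrho_n(i))\bigr]$ at $s=0$, the expectation
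being taken under the null hypothesis. Among rank tests of its size, a
nonrandomized $\tau_n$ is the only maximizer of this derivative. It is therefore
admissible among rank tests.
\end{Rem}

\begin{Rem}
In Rieder~(2014; Proposition~2.4), higher power over a cone may come with a
breakdown of the level under an enlarged null hypothesis. Here the improvement
can be made to keep its level over the mirror image of the cone, that is, under
all $dQ=(1-g_{P,q})\,dP$ with $q\in{\cal G}_0^\uparrow$ and $q\le1$, provided the
scores are nonnegative.

Indeed, given the order statistics, the $y_i$ are then independent with means
$\frac12-\delta_i$, where $0\le\delta_1\le\dots\le\delta_n$. The test $\tau_n$,
of size $\alpha_n$, is nondecreasing in each~$y_i$. Let
$\iota_i=\Ew(\tau_n\mid y_i=1)-\Ew(\tau_n\mid y_i=0)$ under the null hypothesis.
These numbers are nonnegative and not all zero, and $\iota_n$ is the largest,
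since the scores are nondecreasing. The conditional rejection probability of
$\tau_n$ under $Q$ is at most $\alpha_n-\iota_n\delta_n$. The conditional mean of
$\psi_n-\tau_n$ vanishes under the null hypothesis, so under $Q$ it is at most
$2\sum_i\delta_i\le2n\delta_n$. Hence the test
\[
  \tau_n+\frac{\iota_n}{2n}\,(\psi_n-\tau_n)
\]
has level $\alpha_n$ under all these~$Q$, and it still improves~$\tau_n$.
\end{Rem}

\section{Appendix}

We consider one cell in the regular case, with interval $I$ and rise~$\theta$,
and write $\Lambda=\Lambda_I$. The ratio of $\Lambda$ at two rearrangements of a
word does not change if $F_0$ and $F_1$ are multiplied by positive constants.
This only adds a constant to~$\eta$.

\subsection{Four Observations}

\begin{Lem}\label{l.four}
There is an absolute constant $C_0\ge35$ such that
\[
  \frac{15\,\Lambda(1001)+15\,\Lambda(0110)+5\,\Lambda(0011)}{\Lambda(0101)}-35
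  \ge-6\,\theta-C_0\,\theta^2 .
\]
\end{Lem}

\begin{proof}
For $\theta\ge1$ this is trivial, so let $\theta<1$. Normalize so that
$F_0(I)=1$ and $0\le\eta\le\theta$. Let $Z_1<\dots<Z_4$ be the order statistics
of a sample from $F_0$ on~$I$. For a word $v$ of length four,
\[
  24\,\Lambda(v)=\Ew\exp\sum_iv_i\eta(Z_i)=1+\sum_iv_i\Ew\eta(Z_i)+O(\theta^2),
\]
with an absolute constant in the remainder. The left side of the assertion is
therefore $-(15e_1-5e_2+15e_3)+O(\theta^2)$, where
\[
  e_l=\Ew\bigl(\eta(Z_{l+1})-\eta(Z_l)\bigr)
     =\int_0^\theta\binom4l\,u^l(1-u)^{4-l}\,dh,
  \qquad u=F_0\{z\in I:\eta(z)\le h\}.
\]
It remains to observe that
\begin{equation}\label{e.lobatto}
  60u(1-u)^3-30u^2(1-u)^2+60u^3(1-u)=6-6\bigl(1-5u(1-u)\bigr)^2\le6 ,
\end{equation}
so that $15e_1-5e_2+15e_3\le6\theta$.
\end{proof}

The square in \eqref{e.lobatto} vanishes at the inner nodes of the classical
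four-point Lobatto quadrature rule, which suggested the weights. The three moves
lower the rank sum at the rate $15+15-5=25$. To first order, their loss of
likelihood is made up by carrying a one across the four letters at the rate~$6$,
which raises the rank sum only at the rate~$24$.

\subsection{A Long Rearrangement}

\begin{Lem}\label{l.bounded}
For every $k\ge1$,
\[
  \Lambda(1^k0^k1^k0^k)\le9k^2\,16^k\,e^{2\theta/3}\,\Lambda(1^{2k}0^{2k}).
\]
\end{Lem}

\begin{proof}
Restrict both measures to $I$ and normalize them to be probabilities. Put
$G(z)=F_1(-\infty,z]$, $\bar F(z)=F_0(z,\infty)$, and $H=\sup_zG(z)\bar F(z)$.
As $e^\eta$ has mean one under~$F_0$, we have $e^{\eta}\ge e^{-\theta}$.
Evaluation at a median of $F_0$ gives $H\ge e^{-\theta}/4$. Requiring all ones
to lie below a point~$z$, and all zeros above it, we get
\begin{equation}\label{e.lower}
  \Lambda(1^{2k}0^{2k})\ge H^{2k}\big/\{(2k)!\}^2 .
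\end{equation}
If $Z$ is the minimum of $k$ observations from~$F_0$, then $U=\bar F(Z)^k$ is
uniform, and $G(Z)^k\le\min(1,H^k/U)$. Hence
\begin{equation}\label{e.upper}
  (k!)^2\,\Lambda(1^k0^k)=\Ew G(Z)^k\le H^k\bigl(1+k\log(1/H)\bigr)
  \le H^k\,k\,(3+\theta).
\end{equation}
Dropping the middle order constraint shows that
$\Lambda(1^k0^k1^k0^k)\le\Lambda(1^k0^k)^2$. By \eqref{e.lower} and
\eqref{e.upper},
\[
  \frac{\Lambda(1^k0^k1^k0^k)}{\Lambda(1^{2k}0^{2k})}
  \le\binom{2k}{k}^2k^2(3+\theta)^2\le16^k\,k^2\cdot9\,e^{2\theta/3}.\qedhere
\]
\end{proof}

\subsection{A Rearrangement Between Two Long Runs}

\begin{Lem}\label{l.valley}
For every $k\ge1$ there is an integer~$L$, depending only on~$k$, such that
\[
  \Lambda(1^{L+k}0^{L+k})\ge e^{-\theta/2}\,\Lambda(1^L0^k1^k0^L).
\]
\end{Lem}

\begin{proof}
Put $v=1^L0^k1^k0^L$ and $r=2L+2k$. Let $Z_1<\dots<Z_r$ have the law
proportional to $\prod_iF_{v_i}(dz_i)$ on the ordered tuples in~$I$. Let $p_l(h)$
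be the probability that exactly $l$ of the values $\eta(Z_i)$ are at most~$h$.
By Jensen's inequality,
\[
  \log\frac{\Lambda(1^{L+k}0^{L+k})}{\Lambda(v)}
  \ge-k\,\Ew\bigl(\eta(Z_{L+2k})-\eta(Z_{L+1})\bigr)
  =-k\int\sum_{l=L+1}^{L+2k-1}p_l(h)\,dh ,
\]
where $h$ runs through an interval of length~$\theta$. So it suffices to show
that, for a suitable $L$ and all~$h$,
\begin{equation}\label{e.anti}
  p_l(h)\le\frac1{4k^2}\qquad\text{for } L<l<L+2k .
\end{equation}

Fix $h$, and normalize so that $h=0$. Split $I$ into the intervals
$I^-=\{\eta\le0\}$ and $I^+=\{\eta>0\}$. We may assume that both have positive
mass, since otherwise the probabilities in \eqref{e.anti} vanish. Up to a factor
not depending on~$l$,
\begin{equation}\label{e.pl}
  p_l=\frac{F_1(I^-)^l}{l!}\,\frac{F_0(I^+)^{r-l}}{(r-l)!}\,\alpha_l\,\beta_l,
  \qquad
  \alpha_l=\Ew\prod_{i\le l,\ v_i=0}\zeta(U_{i:l}).
\end{equation}
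Here $\zeta$ is $e^{-\eta}$ composed with the quantile function of $F_1$
normalized on~$I^-$. Thus $\zeta$ is nonincreasing and $\zeta\ge1$. The factor
$\beta_l$ is defined in the same way from $e^{\eta}$, the measure $F_0$
on~$I^+$, and the ones of $v$ after position~$l$. In particular, $\alpha_l=1$
for $l\le L$, and $\beta_l=1$ for $l\ge L+2k$.

Let $L<l<L+2k$ and $6k\le m<6k+4k^2$, with $L$ large. Among the first $l$ letters
there are at most $k$ zeros, all after position $l-2k$. The $2k$ letters ending
at position $l+m-2k$ are all zeros. Hence
\[
  \alpha_l\le\Ew\zeta(U_{l-2k:l})^k,\qquad
  \alpha_{l+m}\ge\Ew\zeta(U_{l+m-2k:l+m})^{2k}.
\]
These two order statistics have beta densities $f$ and $\tilde f$, with
parameters $(x,2k+1)$ and $(x+m,2k+1)$, where $x=l-2k$. The Cauchy--Schwarz
inequality gives
\[
  \alpha_l^2\le\alpha_{l+m}\int_0^1\frac{f^2}{\tilde f}
  =\alpha_{l+m}\prod_{j=0}^{2k}\frac{(x+j)^2}{(x+j+m)(x+j-m)}
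  =\bigl(1+o(1)\bigr)\,\alpha_{l+m}
\]
as $L\to\infty$, where the $o(1)$ depends neither on the measures nor on~$h$.
The word $v$ is unchanged when read backwards with its letters interchanged, so
likewise $\beta_l^2\le(1+o(1))\,\beta_{l-m}$.

Now $\alpha_{l-m}=\beta_{l+m}=1$, and
$\binom rl^2\big/\bigl\{\binom r{l-m}\binom r{l+m}\bigr\}\to1$. From
\eqref{e.pl} we obtain $p_l^2\le(1+o(1))\,p_{l-m}\,p_{l+m}$. For some $L$
depending only on~$k$, it follows that
\[
  p_l\le2\sqrt{p_{l-m}\,p_{l+m}}\le p_{l-m}+p_{l+m}
\]
for all $l$ and $m$ under consideration. Summing over the $4k^2$ values of~$m$
yields \eqref{e.anti}.
\end{proof}

\end{document}
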